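# Error Floors and Minimax Rates for Subspace Estimation in Diverse Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DIMPLE-GDPG model of Pensky and Wang, $L$ network layers on $n$ nodes form $M$ groups. Layers in a group share a subspace, but each has its own loading matrix. Pensky and Wang suggested that these loadings stop the estimation error from decreasing when $L$ grows and $n$ is fixed. We determine when this is so for the Hausdorff error of the estimated subspaces. We assume that $M\ge2$ and the largest dimension $K\ge2$ are fixed, that $n$ exceeds a constant, that groups are balanced, and that layers are well conditioned with density of order $\rho$.

If the dimensions may differ and are not known layer by layer, and $n^2\rho\ge1$, then an error floor exists. Its height is $\exp(-\Theta(n^2))$, and we find the order of the logarithm of the minimax error for every $L\ge n^2$. If the dimensions are equal, there is no floor, and we find the minimax error up to constant factors for all $L\ge M$ and all $\rho$. Under the conditioning assumption that Pensky and Wang place on the subspaces, and for $n^2\rho\ge1$, this error is of order $\min\{1,(n\rho L)^{-1/2}+(n^2\rho)^{-1/2}L^{-1/(4M-6)}\}$. Our estimators are not claimed to be computationally efficient.

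**Keywords:** Multiplex Network, Minimax Lower Bound, Incidental Parameters, Subspace Estimation

## 1. Introduction

### 1.1 Multiplex networks with many layers

A multiplex network is a collection of graphs on a common node set. In brain imaging or in trade data, one can often add subjects or commodities, but not regions or countries. It is therefore natural to ask how much can be learned from more layers alone. Each new layer brings new parameters, so this is an incidental parameter problem in the sense of Neyman and Scott (1948), and consistency cannot be taken for granted.

### 1.2 The DIMPLE-GDPG model and the error floor

Pensky and Wang (2021), referred to below as PW, introduced the DIverse MultiPLEx Generalized Dot Product Graph (**DIMPLE-GDPG**) model. Layer $l\in[L]$ belongs to an unknown group $m(l)\in[M]$ and has probability matrix

$$P^{(l)}=V^{(m)}Q^{(l)}(V^{(m)})^T,\qquad m=m(l). \tag{1}$$

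Here $V^{(m)}\in\mathbb R^{n\times K_m}$ has orthonormal columns, and the loading matrices $Q^{(l)}$ are symmetric. The observed adjacency matrices $A^{(l)}$ are symmetric with zero diagonal. Their entries above the diagonal are independent Bernoulli variables with means $P^{(l)}(i,j)$.

PW cluster the layers and then estimate one subspace per cluster. At density $\rho$, their bound on the subspace error levels off at $(n\rho)^{-1/2}$ as $L$ grows. In their Discussion they attribute the plateau to the growing number of parameters, and not to their method. We study this belief and obtain three results, under the assumptions of Section 3.1.

1. When the dimensions $K_m$ may differ and the ranks of individual layers are unknown, the loadings do cause a floor. For $n^2\rho\ge1$ its height is $\exp(-\Theta(n^2))$, and we find how the minimax error approaches it (Theorem 1). The floor disappears when the loadings are constant within groups (Proposition 1).

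2. When the dimensions are equal, there is no floor. We obtain the minimax rate without logarithmic factors and without assuming that the subspaces are separated (Theorem 2). For $n^2\rho\ge1$, the loadings cost at most a constant factor.

3. The formal assumptions of PW do not separate the subspaces when $M=3$. As a result, their Theorems 1 and 2 need an additional hypothesis, whichever algorithm is used (Proposition 2). This is why we use the Hausdorff loss.

Section 2 constructs the estimators and Section 3 states the results. Section 4 discusses them, and Section 5 contains the proofs.

### 1.3 Related work

Later papers on model (1) concentrate on clustering all layers correctly. Noroozi and Pensky (2022) do so for block models. Pensky (2024) treats signed dot product graphs and also estimates the subspaces, and Pensky (2025) reaches much sparser networks. The last two papers draw the latent positions of different groups independently, which makes the centered subspaces nearly orthogonal, and take $L$ polynomial in $n$. Their results do not cover close or nested subspaces, or the limit $L\to\infty$ with $n$ fixed.

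The case $M=1$ is the common subspace model of Arroyo et al. (2021). For this case, Xie (2024) corrects the bias left by the estimator of Lei and Lin (2023), and Agterberg (2026) studies optimal estimation. Yang and Ma (2025) exhibit a non-vanishing error for particular spectral estimators in a related Gaussian model. The floor in Theorem 1 applies to every estimator.

The results closest to Theorem 2 concern finite mixtures. The exponents $1/(4M-2)$ and $1/(4M-6)$ are those of Heinrich and Kahn (2018); see also Wu and Yang (2020). Doss et al. (2023) obtain the rate $(d/L)^{1/4}+L^{-1/(4M-2)}$ for Gaussian location mixtures in $\mathbb R^d$ with bounded centers, and we borrow their plan of reducing the dimension first. Lyu and Xia (2023) treat two symmetric low-rank Gaussian components. These results do not apply to (1), where all $L$ layers can have different distributions and the signal-to-noise ratio is unrestricted.

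Several other ideas are borrowed. Moment matching is the standard route to lower bounds for mixtures. Polynomials that vanish on a union of subspaces come from Vidal et al. (2005), and estimation through nets and pairwise tests from Le Cam and Birgé (see Birgé, 1983). Our batch argument is a median-of-means argument in the style of Depersin (2020). The weights in Section 2.3 extrapolate to a denser sample, as in Good and Toulmin (1956). Exponentially small identified sets are known for discrete panel data (Chernozhukov et al., 2013).

### 1.4 Notations

We identify a subspace $V$ with an orthonormal basis of it. We write $\Pi_V$ for its projector and $\Pi_V^\perp=I-\Pi_V$. For $J\subset[n]$, $D_J$ is the projector onto the coordinates in $J$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Put

$$d(V,V')=\|\Pi_V-\Pi_{V'}\|_F/\sqrt2 .$$

For equal dimensions, $d(V,V')=\|\sin\Theta(V,V')\|_F=\|\Pi_{V'}^\perp V\|_F$. The corresponding Hausdorff distance between finite sets of subspaces is $d_H$. We also write

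$$s=n^2\rho,\quad \nu=s^{-1/2},\quad N=\binom n2,\quad T_l=\frac{P^{(l)}}{n\rho},\quad Y_l=\frac{A^{(l)}}{n\rho},$$

and $\mathcal V^*=\{V^{(1)},\dots,V^{(M)}\}$, $\bar Z=[V^{(1)}|\cdots|V^{(M)}]$. Thus $s$ is the order of the expected number of edges in a layer.

Positive constants $c,C,n_0$ depend only on $M$, $K$ and the constants $\gamma,\lambda,\kappa$ of Section 3.1. Constants $C_\alpha$ may also depend on the error probability $\alpha$. We always assume $n\ge n_0$.

## 2. Fitting the subspaces without clustering the layers

Our estimators use $\rho$, $\alpha$ and the constants of the model. Put $\mu=\lambda^{-2}$ and $q=4^MM$. Small constants $\beta$, $p$ and $1/t$ are chosen in this order, independently of $\alpha$. Partition the nodes into $t$ *cells* of size at most $2n/t$. Assign each layer to one of two *samples* by a fair coin.

### 2.1 Dimension reduction

Fix a cell $I$. Take unit vectors $x\in\mathbb R^I$ and $x'\in\mathbb R^n$, and a matrix $Z\in\mathbb R^{n\times MK}$ with $\|Z\|_F^2\le MK$. Let $\Gamma$ be $ZZ^T$ with its diagonal, and its rows and columns in $I$, set to zero. Define

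$$F_l=x^TY_l\,\Gamma\,Y_lx' . \tag{2}$$

In the *general version* we require $x'=x$ and set $\psi=\nu^2$. In the *conditioned version*, $x'$ is free and $\psi=\nu$.

Divide the first sample into $B=\lceil C_\alpha n\rceil$ batches whose sizes differ by at most one. Let $\bar F_b$ be the average of $F_l$ over batch $b$. A subspace $U_I\subset\mathbb R^I$ of dimension at most $MK$ is *acceptable* if, for every $(x,x',Z)$ with $x\perp U_I$,

$$|\bar F_b|\le C_1\psi\sqrt{B/L}\quad\text{for all but at most }\gamma B/30\text{ batches}. \tag{3}$$

Choose an acceptable $U_I$ for each cell and let $U=\bigoplus_I U_I$. Then $\dim U\le tMK$, and $\Pi_U$ commutes with every $D_I$.

### 2.2 Comparing two candidates: equal dimensions

A *candidate* is a nonempty set of at most $M$ subspaces $V\subset U$, of dimensions allowed by the model, such that $\|D_IV\|_F^2\le3\mu/t$ for every cell. A *split* distributes the cells among sets $J_0,J_1,\dots,J_{2q}$. Write $D_a=D_{J_a}$.

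For distinct candidates $\mathcal V,\mathcal V'$, let $Z$ concatenate the bases of all their members. Choose a split that *fits* the pair, meaning that

$$\|D_0v\|\ge\|v\|/2\ \text{ for all }v\in\operatorname{col}(Z),\qquad \|Z^T(p^{-1}D_a-I)Z\|\le\beta\ \text{ for all }a\ge1. \tag{4}$$

For a layer $l$ of the second sample and a member $V$ of either candidate, define

$$X_a=p^{-1}\Pi_UD_0Y_lD_aZ,\qquad g^{(j)}_V=\big\langle \Pi^\perp_{D_0V}X_{2j-1},\ \Pi^\perp_{D_0V}X_{2j}\big\rangle,\quad j\le q. \tag{5}$$

The matrices $X_a$ use disjoint sets of edges. The mean of $g_V^{(j)}$ acts as a squared distance from $V$ to the subspace of the layer.

Let $\delta=d_H(\mathcal V,\mathcal V')$. Name the candidates so that some $O\in\mathcal V'$ is at distance $\delta$ from $\mathcal V$. Put $\tau=\max(\delta,\omega\nu)$, where $\omega\in(0,1]$ is a constant. Call a member of $\mathcal V$ *near* if it is within $2\tau$ of $O$, and a member of $\mathcal V'$ *near* if it is within $\tau$ of $O$.

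Let $k$ be the larger of the two numbers of near members. List them, with repetitions if needed, as $V_1,\dots,V_k$ and $V_1',\dots,V_k'$. List the remaining members of both candidates as $W_1,\dots,W_f$, so that $d_i=d(O,W_i)$ satisfy $\tau<d_1\le\dots\le d_f$. Put

$$k_i=2^{i-1}k,\qquad \bar\delta=\max_j d(O,V_j),\qquad \Lambda=\prod_{i=1}^f d_i^{2k_i},$$

$$\Phi=\Big(\prod_{j=1}^k g^{(j)}_{V_j}-\prod_{j=1}^k g^{(j)}_{V'_j}\Big)\prod_{i=1}^f\ \prod_{j=k_i+1}^{2k_i}g^{(j)}_{W_i}. \tag{6}$$

This uses $2^fk\le q$ values of $j$. The candidate $\mathcal V'$ *wins* if the average of $\Phi$ over the second sample exceeds $c_2\delta^{2k-1}\bar\delta\Lambda$, and $\mathcal V$ wins otherwise. The difference in (6) cancels the leading noise term. The growing multiplicities $k_i$ suppress the noise from distant groups.

### 2.3 Comparing two candidates: unequal dimensions

Here we need a substitute for the unknown rank of a layer. Fix a split and an integer $r\le N$. Let $E_{ij}$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Put

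$$H_{ij}=(N/n)\,\Pi_UD_0E_{ij}D_0\Pi_U,$$

and replace $H_{ij}$ by zero if $\|H_{ij}\|_F>C_2$.

Given $\xi\in\{0,1\}^N$, draw $r$ distinct pairs uniformly and average $\xi_{ij}H_{ij}$ over them. Let $\varphi_k(\xi)$ be the probability that this average has exactly $k$ singular values above $\lambda/16$. Extend $\varphi_k$ to a multilinear polynomial on $\mathbb R^N$ and set

$$w_{l,k}=\varphi_k(A^{(l)}/\rho). \tag{7}$$

With $O$ and $\delta$ as before, let $V_1,\dots,V_i$ be the members of $\mathcal V$ of the same dimension as $O$, possibly none. Now $\mathcal V'$ wins if the average of

$$w_{l,\dim O}\ \prod_{j=1}^i g^{(j)}_{V_j} \tag{8}$$

over the second sample exceeds $c_3\delta^{2M}$, and $\mathcal V$ wins otherwise.

> **Algorithm 1: Estimating the set of subspaces**
>
> **Input:** Matrices $A^{(l)}$, $l\in[L]$; resolution $\delta_0$.
>
> **Output:** A set of subspaces $\widehat{\mathcal V}$.
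>
> 1. Construct $U$ from the first sample.
> 2. On the second sample, compare all pairs of candidates at distance at least $\delta_0$, using (6) or (8).
> 3. Return a candidate that loses no comparison.
>
> If step 1 or step 3 has no solution, return an arbitrary set.

## 3. Theoretical analysis

For a class of parameters and $\alpha\in(0,1/4]$, define the minimax error

$$R_\alpha=\inf\Big\{\delta:\ \text{some estimator has }\ \mathbb P\{d_H(\widehat{\mathcal V},\mathcal V^*)>\delta\}\le\alpha\ \text{ throughout the class}\Big\}.$$

Randomized estimators are allowed.

The loss $R_{S,\max}$ of PW matches true and estimated subspaces one to one, so it is at least $d_H$. For an estimator with $M$ members, the two losses coincide once $d_H$ is below half of the smallest distance between true subspaces.

### 3.1 Assumptions

Fix $M,K\ge2$, $0<\gamma\le1/(8M)$, $0<\lambda\le10^{-5}K^{-2}$ and $\kappa\ge\sqrt{2M}$. The numerical restrictions serve only to make the classes contain our examples. Let $\rho\in(0,1]$ and $L\ge M$.

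**B1.** The $M$ subspaces are distinct, $1\le K_m\le K$, and each group has at least $\gamma L$ layers.

**B2.** All entries of $P^{(l)}$ lie in $[0,\rho]$, and all singular values of $Q^{(l)}$ are at least $\lambda n\rho$.

**B3.** The largest singular value of $\bar Z$ is at most $\kappa$ times its smallest nonzero singular value.

**B4.** $K_1=\dots=K_M=K$.

For fixed $M$ and $K$, B1 is Assumption A1 of PW, B3 is their A2, and B2 is equivalent to their A4–A6 up to constants. We do not require their sparsity condition $n\rho\ge C\log n$ in A3, or their polynomial bound on $L$. PW also record $\operatorname{rank}\bar Z\ge M+1$ as a consequence of distinctness. It does not follow in general, and we do not impose it.

### 3.2 The error floor for unequal dimensions

**Theorem 1.** *Let $s\ge1$ and $L\ge n^2$, and put*

$$r_*=\min\left\{n^2,\ \frac{\log L}{\log(e+s^{-1}\log L)}\right\}.$$

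*Over the class B1–B3,*

$$c\,e^{-Cr_*}\le R_\alpha\le C_\alpha\,e^{-cr_*}. \tag{9}$$

*The upper bound does not require B3. The lower bound holds even if it is known that $K_1=K-1$, that $K_2=\dots=K_M=K$, and that the subspaces are at mutual distances of at least $1/\sqrt2$.*

The error is therefore polynomial in $L$ while $\log L\le s$. It then decays more slowly than any power of $L$. Finally it stops at $\exp(-\Theta(n^2))$, whatever the density.

**Remark 1. Origin of the floor.** The matrix

$$\begin{pmatrix}1&x\\x&\theta x\end{pmatrix}$$

has rank one at $x=0$ and at $x=\theta$, with different column spaces. For small $\theta$ and $x\in[1/2,1]$, it is well conditioned. The law of a graph with this loading is a polynomial in $x$ of degree at most $N$. Moving one group from $x=0$ to $x=\theta$ can thus be offset *exactly* by changing the distribution of the loadings in another group.

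The next statement confirms that the loadings are responsible.

**Proposition 1.** *Consider the class B1–B2, with $Q^{(l)}$ depending only on $m(l)$. For fixed $n$ and $\rho$, one has $R_\alpha\to0$ as $L\to\infty$.*

### 3.3 The minimax rates for equal dimensions

Below, $R_\alpha\asymp a$ means $ca\le R_\alpha\le C_\alpha a$.

**Theorem 2.** *(a) If $s\ge1$, then over the class B1–B4,*

$$R_\alpha\asymp\min\left\{1,\ \frac1{\sqrt{n\rho L}}+\frac{L^{-1/(4M-6)}}{n\sqrt\rho}\right\}. \tag{10}$$

*(b) For every $s>0$, over the class defined by B1, B2 and B4,*

$$R_\alpha\asymp\min\left\{1,\ \Big(\frac n{Ls}\Big)^{1/2}+\Big(\frac n{Ls^2}\Big)^{1/4}+\Big(\frac1{Ls^{2M-1}\min(s,1)}\Big)^{1/(4M-2)}\right\}. \tag{11}$$

*For $s\ge1$, both lower bounds hold even if $Q^{(l)}$ depends only on $m(l)$.*

**Remark 2. Known ranks of layers.** The algorithm of PW is given the rank of each layer. With this information, one can sort the layers by rank and treat each part separately. The upper bound in (11) is proved for at most $M$ groups and any common dimension, so it applies to each part, and there is no floor. In their Remark 2, PW compare knowing the ranks of the layers with knowing only the list $K_1,\dots,K_M$. By Theorem 1, this choice decides whether consistent estimation is possible.

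### 3.4 The losses that match groups one to one

Let $R_{BL}$ be the fraction of misclustered layers, minimized over relabelings.

**Proposition 2.** *Let $M=K=3$, let $L$ be divisible by four, and let $n\rho\ge\log n$. There are two parameter values that satisfy A1–A6 of PW with absolute constants, have $\operatorname{rank}\bar Z=5$, and have the following property. Every clustering method has $\mathbb P\{R_{BL}\ge1/4\}\ge0.45$ under one of them. Every subspace estimator has $\mathbb P\{R_{S,\max}\ge1/2\}\ge0.45$ under one of them.*

PW note informally that the projectors of different groups should not be too similar. Proposition 2 shows that A2 does not ensure this. The step that fails is the equality of the extreme singular values of the matrix $\overline{\mathbf R}$ in the proof of their Lemma 1.

## 4. Discussion

The belief of PW is correct in a specific sense. Layer-specific loadings can prevent consistent estimation of the subspaces, and they do so when a low-rank group lies inside the subspace of a group of higher rank. However, the floor is far below $(n\rho)^{-1/2}$, and it is not reached when $L$ is polynomial in $n$.

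For equal dimensions, the obstacle is the presence of close subspaces. Under B3, up to $M-1$ of them can be arbitrarily close. This produces the second term in (10), which for $M\ge3$ dominates once $L\ge n^{(2M-3)/(2M-4)}$.

We have not matched the constants in the exponent of (9) or tracked the dependence on $M$ and $K$. We also leave open which of the rates can be attained in polynomial time.

## 5. Appendix: proofs

### 5.1 Common tools

The lemmas stated in Sections 5.1–5.3 are proved in Section 5.5.

By B2, $\|T_l\|\le1$ and $\operatorname{Var}Y_l(i,j)\le\nu^2$. Since $\lambda^2\|V^{(m)}(i,:)\|^2\le (T_l^2)(i,i)\le1/n$ for $m=m(l)$,

$$\|V^{(m)}(i,:)\|^2\le\mu/n. \tag{12}$$

Let $\Delta$ be the difference of two matrices allowed by B2, with column spaces $V$ and $V'$. Then $\Delta=\Pi_V\Delta+\Pi_V^\perp\Delta\Pi_{V'}$, and (12) gives

$$\max\Big\{\max_{i,j}|\Delta(i,j)|,\ \|\operatorname{diag}\Delta\|_F\Big\}\le2\sqrt{\mu/n}\,\|\Delta\|_F. \tag{13}$$

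**Tools for the lower bounds.** Let $h_0=\mathbf 1$ and $h_j(i)=\sqrt2\cos(2\pi j(i-\frac12)/n)$ for $1\le j<n/2$. These vectors are orthogonal, have norm $\sqrt n$, and are symmetric under $i\mapsto n+1-i$. Put $u_j=h_{K-2+j}$ and $b=1/(100K)$. For $w$ orthogonal to $h_0,\dots,h_{K-2}$, define

$$P(w)=\rho\Big[\tfrac12\mathbf 1\mathbf 1^T+b\sum_{j=1}^{K-2}h_jh_j^T+b(\mathbf 1w^T+w\mathbf 1^T)\Big],\qquad V(w)=\operatorname{span}(h_0,\dots,h_{K-2},w).$$

Suppose that $\|w\|_\infty\le4$ and $\|w\|\ge\sqrt n$. Then the entries of $P(w)$ lie in $[\rho/4,3\rho/4]$. On the plane of $\mathbf 1$ and $w$, the matrix $P(w)/(n\rho)$ has norm at most one and determinant at most $-b^2$. Hence $P(w)$ satisfies B2 and has column space $V(w)$. Also, $d(V(w),V(w'))$ is the sine of the angle between $w$ and $w'$.

**Lemma 1.** *Let $P_0$ have entries in $[\rho/4,3\rho/4]$, and let $f_0$ be the law of the corresponding layer. Let $f$ and $f'$ be the laws of layers with random probability matrices $P_0+\Delta$ and $P_0+\Delta'$. Write $\Delta^{\mathcal S}$ for the product of the entries of $\Delta$ over a set $\mathcal S$ of pairs. If $|\mathbb E\Delta^{\mathcal S}-\mathbb E\Delta'^{\mathcal S}|\le\epsilon_j\rho^j$ whenever $|\mathcal S|=j$, then*

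$$\sum\frac{(f-f')^2}{f_0}\le\sum_{j=1}^N\epsilon_j^2\,\frac{(8s)^j}{j!}.$$

When $L\ge n$, we shall draw the pairs $(m(l),P^{(l)})$ independently from a prior that gives each group probability at least $1/(4M)$. The balance condition in B1 then fails with probability at most $0.05$.

Suppose two such priors have sets of subspaces at distance $\delta$, and the two laws of the data are within $0.1$ in total variation. Then $R_\alpha\ge\delta/2$. Otherwise there would be a test whose two error probabilities sum to at most $0.6$. By Pinsker's inequality, the total variation condition holds if $\chi^2(f'\|f)\le0.01/L$. If the first prior gives $P_0$ mass at least $1/(4M)$, this divergence is at most $4M$ times the bound in Lemma 1.

**Tools for the upper bounds.** Let $L\ge C_\alpha n$, with a constant large enough for the batches to be nonempty. With probability at least $1-\alpha/4$, each sample contains at least $\gamma L/3$ layers of every group. We condition on such an assignment.

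**Lemma 2.** *Under B1 and B2, with probability at least $1-\alpha/4$, the space $U$ exists and $\max_m\|\Pi_U^\perp V^{(m)}\|_F\le\eta$. In the general version, $\eta=C_\alpha\nu(n/L)^{1/4}$. In the conditioned version, if B3 holds and $s\ge1$, then $\eta=C_\alpha\nu(n/L)^{1/2}$.*

Condition on such a $U$. We may assume that $\eta$ is below any fixed small constant, since otherwise the claimed bounds are trivial.

Put $\tilde T_l=\Pi_UT_l\Pi_U$, and let $\tilde V^{(m)}$ be the column space of $\Pi_UV^{(m)}$. The squared singular values of $\Pi_UV^{(m)}$ are at least $1-\eta^2$. Hence $\dim\tilde V^{(m)}=K_m$ and $d(\tilde V^{(m)},V^{(m)})\le\eta$, and the nonzero singular values of $\tilde T_l$ are at least $\lambda/2$. By (12), $\tilde{\mathcal V}=\{\tilde V^{(m)}\}$ is a candidate.

If $\tilde{\mathcal V}$ wins all its comparisons, Algorithm 1 returns a candidate within $\delta_0$ of it, so that

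$$d_H(\widehat{\mathcal V},\mathcal V^*)\le\eta+\delta_0. \tag{14}$$

To control all comparisons at once, define for each split and each $a\ge1$

$$\zeta_{l,a}=\big(D_0\tilde T_lD_a,\ \ \nu^{-1}\Pi_UD_0(Y_l-T_l)D_a\Pi_U\big).$$

These variables are independent and satisfy $\mathbb E\|\zeta_{l,a}\|^2\le C$. For $m(l)=m$ they lie in a Euclidean space $\mathcal H_m$ of bounded dimension: the pairs of operators on $U$ whose first component has range in $D_0\tilde V^{(m)}$.

Let $w_l$ be either $1$ or $w_{l,k}$, and suppose that $\mathbb Ew_l^2\le\bar w^2$. The weight uses only edges inside $J_0$, so it is independent of the $\zeta_{l,a}$. Apply Chebyshev's inequality to the sums of the tensors $w_l\,\zeta_{l,1}\otimes\dots\otimes\zeta_{l,2j}$. Take a union bound over the boundedly many splits and values of $m$, $k$ and $0\le j\le q$. With probability at least $1-\alpha/4$, this gives

$$\Big|\frac1L\sum_{m(l)=m}\big(w_l\Psi(\zeta_{l,1},\dots,\zeta_{l,2j})-\mathbb E[w_l\Psi(\zeta_{l,1},\dots,\zeta_{l,2j})]\big)\Big|\le\frac{C_\alpha\bar w}{\sqrt L}\,\|\Psi\| \tag{15}$$

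*simultaneously for all multilinear forms* $\Psi$ on $\mathcal H_m^{2j}$. The sum runs over the second sample, and $\|\Psi\|$ is the operator norm.

**Lemma 3.** *Every pair of candidates has a fitting split. Suppose that one of the two is $\tilde{\mathcal V}$. Let $V,V'$ be members of the pair, and consider a layer of group $m$, with $S=\tilde V^{(m)}$.*

*(i) One has $0\le\mathbb Eg_V^{(j)}\le C$. The mean is zero if $V=S$, and it is at least $c\,d(S,V)^2$ if $\dim V=\dim S$.*

*(ii) The statistic $g_V^{(j)}$ is a bilinear form in $(\zeta_{l,2j-1},\zeta_{l,2j})$ that does not depend on $l$. Its norm on $\mathcal H_m^2$ is at most $C(1+\nu)^2$. If $S,V,V'$ have equal dimensions, then*

$$\|g_V\|\le C(d(S,V)+\nu)^2,\qquad \|g_V-g_{V'}\|\le C(1+\nu)\,d(V,V')\,\big(d(S,V)+d(S,V')+\nu\big).$$

### 5.2 Proof of Theorem 1

**Lower bound.** For $\theta\in(0,1/4]$, consider the line of matrices

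$$P_x=P(xu_1)+2\rho b^2\theta x\,u_1u_1^T,\qquad x\in[0,1].$$

Their entries lie in $[\rho/4,3\rho/4]$. On the plane of $\mathbf 1$ and $u_1$, the matrix $P_x/(n\rho)$ is

$$\begin{pmatrix}1/2&bx\\bx&2b^2\theta x\end{pmatrix},\qquad\text{with determinant }\ b^2x(\theta-x).$$

For $x=0$ and $x=\theta$, the matrix $P_x$ has rank $K-1$, and the two column spaces are at distance at least $b\theta$. For $x\in[1/2,1]$, the determinant is at most $-b^2/8$ and the column space is $V(u_1)$. All these matrices satisfy B2.

Draw the group uniformly, and define two priors as follows.

- Group 1 uses $x=0$ under the first prior and $x=\theta$ under the second.
- Group 2 uses $x\sim\pi$ under the first prior and $x\sim\pi'$ under the second. Both measures live on $[1/2,1]$ and are chosen below.
- Each group $m\ge3$ uses $P(u_m)$ under both priors.

The nonzero eigenvalues of $\bar Z\bar Z^T$ lie in $[1,M]$, so B3 holds. Subspaces of different dimensions are at distance at least $1/\sqrt2$. This gives the stated separation, and shows that the two sets of subspaces are at Hausdorff distance at least $b\theta$.

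Suppose first that $\log L<s$, so that $r_*\ge\frac12\log L$. Let $\pi=\pi'$ be the point mass at $1$, and let $\theta=L^{-3}$. Coupling the edges bounds the total variation by $LN\theta\le0.1$. Hence $R_\alpha\ge cL^{-3}\ge ce^{-6r_*}$.

Now suppose that $\log L\ge s$. For an integer $r\ge1$, let $\ell_0,\dots,\ell_r$ be the Lagrange polynomials of the nodes $x_i=\frac12+\frac i{2r}$. For $x\in[0,1/4]$,

$$\sum_i|\ell_i'(x)|\le\sum_i\frac{r(2r)^r}{i!\,(r-i)!}\le r(4e)^r\le22^r.$$

Take $\theta=22^{-r}$ and $a_i=\ell_i(\theta)-\ell_i(0)$. Then $\sum a_i=0$ and $\sum|a_i|\le1$. Let $\pi$ put mass $a_i^+$ at $x_i$, and let $\pi'$ put mass $a_i^-$ at $x_i$. Put the remaining mass of each, which is at least $1/2$, at $1$. Lagrange interpolation gives

$$\phi(0)+\int\phi\,d\pi=\phi(\theta)+\int\phi\,d\pi'$$

for every polynomial $\phi$ of degree at most $r$.

Apply Lemma 1, taking the matrix at $x=1$ as the base. We may take $\epsilon_j=0$ for $j\le r$ and $\epsilon_j=2$ otherwise. Therefore

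$$\chi^2(f'\|f)\le16M\sum_{j=r+1}^N\frac{(8s)^j}{j!}.$$

For $r=N$ the sum is empty, so the two laws of the data are identical for every $L$.

Alternatively, put $y=s^{-1}\log L\ge1$ and $r=\lceil C_3\log L/\log(e+y)\rceil$. For large $C_3$ we have $r/(8es)\ge\sqrt{e+y}$, and hence

$$\chi^2(f'\|f)\le C(8es/r)^r\le CL^{-C_3/2}\le0.01/L.$$

The smaller of the two choices of $r$ is at most $Cr_*+1$. It gives $R_\alpha\ge b\,22^{-r}/2\ge ce^{-Cr_*}$.

**Upper bound.** We need the following lemma.

**Lemma 4.** *For every split, $\mathbb Ew_{l,k}\in[0,1]$ and $\mathbb Ew_{l,k}^2\le e^{6r}\max(1,8r/s)^{2r}$. If the split fits a pair that contains $\tilde{\mathcal V}$, then*

$$\big|\mathbb Ew_{l,k}-\mathbf 1\{K_{m(l)}=k\}\big|\le Ce^{-cr}.$$

The bound in (9) is trivial if $r_*\le C_\alpha$. Since $L\ge n^2\ge r_*$, we may therefore assume that $r_*$ is large and that $L\ge C_\alpha n$. Use the general version of Section 2.1, so that $\eta\le C_\alpha L^{-1/8}$. Take $r=\lfloor c_4r_*\rfloor$. For small $c_4$, Lemma 4 gives

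$$(\mathbb Ew_{l,k}^2)^{1/2}\le\big[C(e+s^{-1}\log L)\big]^r\le L^{1/4}.$$

By (15), the average of (8) is within $C_\alpha L^{-1/4}$ of its mean in every comparison that involves $\tilde{\mathcal V}$.

The factors in (8) are independent. Suppose that $\tilde{\mathcal V}=\mathcal V$. A layer of rank $\dim O$ then has mean zero by Lemma 3(i), and any other layer has mean at most $Ce^{-cr}$ by Lemma 4. Suppose instead that $\tilde{\mathcal V}=\mathcal V'$. All means are then nonnegative, and the layers with subspace $O$ have mean at least $c\delta^{2M}$.

For small $c_3$, it follows that $\tilde{\mathcal V}$ wins whenever $\delta^{2M}\ge\delta_0^{2M}:=C_\alpha(e^{-cr}+L^{-1/4})$. Since $r_*\le\log L$, the result follows from (14). ∎

### 5.3 Proof of Theorem 2

**Upper bounds.** The following lemma covers the range $L\le C_\alpha n$.

**Lemma 5.** *Under B1 and B2, some estimator satisfies $d_H(\widehat{\mathcal V},\mathcal V^*)\le C_\alpha\nu\sqrt{(n+L)/L}$ with probability at least $1-\alpha$.*

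Let $L\ge C_\alpha n$, and consider a comparison (6) that involves $\tilde{\mathcal V}$.

*The mean.* Suppose that $\tilde{\mathcal V}=\mathcal V$. The subspace of each layer is then some $V_j$ or some $W_i$, so $\mathbb E\Phi\le0$ by Lemma 3(i). If $\tilde{\mathcal V}=\mathcal V'$, the same argument gives $\mathbb E\Phi\ge0$. In that case the layers with subspace $O$ satisfy

$$\mathbb E\Phi\ge c\,\Lambda\prod_{j=1}^k d(O,V_j)^2\ge c\,\delta^{2k-1}\bar\delta\Lambda .$$

These layers form a constant fraction of the sample. We can thus choose $c_2$ so that the mean of the average is at least twice the threshold.

*The fluctuation.* Each $V_j'$ is within $\delta$ of a member of $\mathcal V$. That member is within $\tau+\delta\le2\tau$ of $O$, so it is near. Hence $d(O,V_j')\le\bar\delta+\delta\le2\bar\delta$, and $d(V_j,V_j')\le3\bar\delta$.

We claim that, on every $\mathcal H_m$,

$$\|\Phi\|\le C(1+\nu)\,\tau^{2k-1}\bar\delta\Lambda. \tag{16}$$

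Telescope the difference in (6) and apply Lemma 3(ii) with $S=\tilde V^{(m)}$.

If $S$ is near, the difference has norm at most $C(1+\nu)\bar\delta\tau^{2k-1}$. Each $g_{W_i}$ has norm at most $Cd_i^2$, and (16) follows.

If $S=W_i$, the difference has norm at most $C(1+\nu)\bar\delta d_i^{2k-1}$. The norm of $g_{W_j}$ is at most $Cd_i^2$ for $j<i$, at most $C\tau^2$ for $j=i$, and at most $Cd_j^2$ for $j>i$. Since $k_i=k+\sum_{j<i}k_j$, we obtain

$$\|\Phi\|\le C(1+\nu)\bar\delta\,d_i^{2k_i-1}\tau^{2k_i}\prod_{j>i}d_j^{2k_j}\qquad\text{and}\qquad \tau^{2k_i}\le\tau^{2k-1}d_i\prod_{j<i}d_j^{2k_j}.$$

Together these prove (16).

By (15) and (16), $\tilde{\mathcal V}$ wins whenever

$$(\delta/\tau)^{2k-1}\ge\epsilon:=C_\alpha(1+\nu)L^{-1/2}. \tag{17}$$

Since $L\ge C_\alpha n$, we may assume that $\epsilon\le1$ whenever $\nu\le1$.

*Part (b).* Use the general version, $\omega=1$ and $\delta_0=\nu\epsilon^{1/(2M-1)}$. If $\epsilon>1$, then $\delta_0>1$ and the bound is trivial. Otherwise (17) holds for all $\delta\ge\delta_0$, because $k\le M$. The two terms in (14) are then of the order of the last two terms in (11). This argument, like Lemma 5, allows fewer than $M$ groups and allows $K=1$.

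*Part (a).* The subspaces are distinct and of equal dimension, so there is a unit vector $u\in\operatorname{col}(\bar Z)$ orthogonal to $V^{(1)}$. By B3, $\|\bar Z^Tu\|\ge1/\kappa$. Hence $\mathcal V^*$ has diameter at least $10\omega$, where we set $\omega=1/(10\kappa\sqrt M)$.

Use the conditioned version, and keep only candidates of diameter at least $5\omega$. These include $\tilde{\mathcal V}$, since $\eta$ is small. If $\delta>\omega$, then $\tau=\delta$ and (17) holds. If $\delta\le\omega$, then $\tau\le\omega$. Each candidate then has a member that is not near, so $k\le M-1$. Thus $\delta_0=\nu\epsilon^{1/(2M-3)}$ suffices, and (14) gives (10).

**Lower bounds.** Consider vectors that are antisymmetric under $i\mapsto n+1-i$ and have entries $\pm1$, apart from a possible middle zero. They are orthogonal to all $h_j$. Random choice and Hoeffding's inequality give a set $\Omega$ of at least $e^{cn}$ such vectors whose pairwise inner products are at most $n/2$ in absolute value. For distinct $y,y'\in\Omega$, $0<a\le1/4$ and any real $x$,

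$$d\big(V(u_1+ay),\,V(u_1+axy')\big)\ge ca, \tag{18}$$

because $y$ is at distance at least $c\sqrt n$ from $\operatorname{span}(u_1,y')$.

*The first terms of (10) and (11).* Fix balanced labels. Give group 1 the matrix $P(u_1+ay)$, with $y\in\Omega$, and give each group $m\ge2$ the matrix $P(u_m)$. Assumptions B1–B4 hold. The Kullback–Leibler divergence from the model with $a=0$ is at most $CLsa^2$. For $a=c\min\{1,\sqrt{n/(Ls)}\}$, Fano's inequality shows that any method misidentifies $y$ with probability at least $1/2$. By (18), $R_\alpha\ge ca$.

If $L<n$, this bound already has the order of (10) and (11). So let $L\ge n$.

*The second term of (11).* Let $x_1,\dots,x_M$ be equally spaced from $-1$ to $1$. Draw groups uniformly, and give group $m$ the matrix $P(u_1+ax_my)$. Apply Lemma 1 with base $P(u_1)$ and $\Delta'=0$. Here $\epsilon_1=0$ and $\epsilon_j\le a^j$. For $sa^2\le1$, the divergence of the data from the base model is therefore at most $CLs^2a^4$. Fano's inequality and (18) apply with $a=c\min\{1,(n/(Ls^2))^{1/4}\}$.

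*The last terms.* For $k\ge1$, let $X=\cos(2\pi J/(2k-1))$, where $J$ is uniform on $\{0,\dots,2k-2\}$. Then $X$ takes $k$ values, each with probability at least $1/(2k-1)$. Its odd moments of order below $2k-1$ vanish, so $X$ and $-X$ share their first $2k-2$ moments. The value $1$ is at distance at least $c$ from the support of $-X$.

Under the first prior, a layer has matrix $P(\varepsilon(u_1+aXu_2))$, where $\varepsilon=\pm1$. Under the second, $-X$ replaces $X$. The subspace does not depend on $\varepsilon$, and the two sets of subspaces are at distance at least $ca$. We apply Lemma 1 with base $P(u_1+au_2)$.

For $s\ge1$, set $\varepsilon=1$. Then $\epsilon_j=0$ for $j<2k-1$, and $\epsilon_j\le2a^j$ otherwise. Thus $\chi^2\le C(sa^2)^{2k-1}$ for $sa^2\le1$, and we may take $a=c\nu L^{-1/(4k-2)}$.

For (11), use $k=M$. For (10), use $k=M-1$, and add to both priors a group of probability $1/2$ with matrix $P(u_2)$. The nonzero eigenvalues of $\bar Z\bar Z^T$ then lie in $[1/2,M]$, so B3 holds. In all constructions so far, the loadings are constant within groups.

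For $s<1$, take $k=M$ and let $\varepsilon$ be an independent fair sign. Then $\Delta^{\mathcal S}$ is a polynomial of degree at most $|\mathcal S|$ in $(\varepsilon,\varepsilon aX)$. The absolute values of its coefficients sum to at most $\rho^{|\mathcal S|}$. The mean of $\varepsilon^i(\varepsilon aX)^{i'}$ differs between the priors only if $i'\ge2M-1$ and $i+i'$ is even. Hence $\epsilon_j=0$ for $j<2M$, and $\epsilon_j\le2a^{2M-1}$ otherwise. This gives $\chi^2\le Ca^{4M-2}s^{2M}$, so we may take $a=c\min\{1,(Ls^{2M})^{-1/(4M-2)}\}$. ∎

### 5.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Consider mixtures of $M$ matrices allowed by B2, of ranks between $1$ and $K$ and with weights at least $\gamma$. Their parameters form a compact set, on which both the mixture law and the set of column spaces are continuous.

We show that the law determines the set of matrices. By (13), two distinct matrices differ in at least $cn\ge2M$ entries above the diagonal. Suppose that $P'$ occurs in one mixture but not in another. For every other matrix $P$ in either mixture, choose a pair $ij$ with $P(i,j)\ne P'(i,j)$, using a different pair each time. The product of the corresponding variables $A(i,j)-P(i,j)$ has nonzero mean under the first mixture and zero mean under the second.

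For fixed $n$, the empirical distribution of the layers converges in probability, uniformly over the class, to the mixture whose weights are the group proportions. By compactness, the minimum distance estimator is uniformly consistent. ∎

**Proof of Proposition 2.** For an angle $\phi$, put $w_1=h_1\cos\phi+h_2\sin\phi$ and $w_2=h_3\cos\phi+h_4\sin\phi$. Use the probability matrix

$$\rho\Big[\tfrac12\mathbf 1\mathbf 1^T+\tfrac1{32}(w_1w_1^T+w_2w_2^T)\Big].$$

Its entries lie in $[\rho/4,3\rho/4]$, and its nonzero eigenvalues are $n\rho/2$, $n\rho/32$ and $n\rho/32$.

Give the four quarters of the layers the angles $(0,\phi,\frac\pi2,\frac\pi2)$ in the first model and $(0,0,\frac\pi2-\phi,\frac\pi2)$ in the second. Each model has three groups. The matrix $\bar Z\bar Z^T$ has five nonzero eigenvalues, all in $[1,3]$. So A1–A6 hold uniformly in small $\phi>0$.

For $\phi$ small enough, the two laws are within $0.1$ in total variation. Under every relabeling, the two partitions disagree on at least half of the layers. Every matching of the subspaces contains a pair at distance at least $\sqrt2\cos2\phi\ge1$. The triangle inequality completes the proof. ∎

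### 5.5 Proofs of supplementary lemmas

**Proof of Lemma 1.** Expanding the product of the likelihood ratios gives

$$\frac f{f_0}=\sum_{\mathcal S}\mathbb E\Delta^{\mathcal S}\prod_{ij\in\mathcal S}\frac{A(i,j)-P_0(i,j)}{P_0(i,j)(1-P_0(i,j))}.$$

The products are orthogonal under $f_0$, and $P_0(i,j)(1-P_0(i,j))\ge\rho/16$. It remains to use $\binom Nj(16\rho)^j\le(8s)^j/j!$. ∎

**Proof of Lemma 2.** Fix a cell $I$. Let $T_l^\circ=\mathbb EY_l$, which is $T_l$ with its diagonal removed. For distinct $j,j'\notin I$, the variables $(Y_lx)_j$ and $(Y_lx')_{j'}$ use disjoint sets of edges. Also, $\Gamma T_l^\circ x=\Gamma T_lx$. Separating the linear and quadratic noise terms in (2), we obtain

$$\mathbb EF_l=(T_lx)^T\Gamma T_l^\circ x',\qquad \operatorname{Var}F_l\le C\nu^2\big(\nu^2+\|T_lx\|^2+\|\Gamma T^\circ_lx'\|^2\big)\le C\psi_x^2 .$$

Here $\psi_x^2=\nu^2(\nu^2+\|\bar Z^Tx\|^2)$ in the general version, and $\psi_x^2=\nu^2$ in the conditioned version.

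Call a batch *bad* for $(x,x',Z)$ if $(\bar F_b-\mathbb E\bar F_b)^2>C_1^2\psi_x^2B/L$. For large $C_1$, this has probability at most $\gamma/60$. The condition is a polynomial inequality of degree at most 8 in at most $Cn$ parameters.

By Warren's bound, $B\ge v$ polynomials of degree at most $d$ in $v$ variables have at most $(8edB/v)^v$ sign patterns (Goldberg and Jerrum, 1995). Symmetrization therefore bounds the expected largest deviation of the fraction of bad batches from its mean by $C\sqrt{(n/B)\log(B/n)}$. Take $B/n$ large and apply Markov's inequality. With probability at least $1-\alpha/(4t)$, every $(x,x',Z)$ has at most $\gamma B/30$ bad batches. On this event, $\operatorname{col}(D_I\bar Z)$ is acceptable.

Now let $U_I$ be acceptable, and let $x\perp U_I$ with $\bar Z^Tx\ne0$. Take $Z=\bar Z$, padded with zero columns. By (12), $\|\Gamma-\bar Z\bar Z^T\|\le Ct^{-1/2}$.

For any group $m$, at least $\gamma B/12$ batches have a fraction $\gamma/6$ or more of their layers in that group. For any allowed $x'$, one of these batches is not bad and satisfies the inequality in (3). For this batch,

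$$\mathbb E\bar F_b\le2C_1\psi_x\sqrt{B/L}. \tag{19}$$

In the general version, use $\bar Z\bar Z^T\succeq\Pi_{V^{(m(l))}}$ to get

$$\mathbb EF_l\ge\tfrac12\|T_lx\|^2\ge\tfrac12\lambda^2\|(V^{(m(l))})^Tx\|^2 .$$

Choose $m$ to maximize $\|(V^{(m)})^Tx\|$. Then $\mathbb E\bar F_b\ge c\|\bar Z^Tx\|^2$, and (19) yields $\|\bar Z^Tx\|\le C\nu(B/L)^{1/4}$.

In the conditioned version, write the projection of $x$ onto $\operatorname{col}(\bar Z)$ as $ax'$, with $a>0$ and $\|x'\|=1$. Then $T_lx=aT_lx'$, so

$$\mathbb EF_l\ge a\big(\|T_lx'\|^2-Ct^{-1/2}\big).$$

By B3, some $m$ has $\|(V^{(m)})^Tx'\|^2\ge1/(M\kappa^2)$. For this $m$ and large $t$, we get $\mathbb E\bar F_b\ge ca$. Then (19) yields $\|\bar Z^Tx\|\le\sqrt M\,a\le C\nu(B/L)^{1/2}$.

Summing over the $t$ cells completes the proof. ∎

**Proof of Lemma 3.** Assign each cell independently to $J_a$ with probability $p$ for each $a\ge1$, and to $J_0$ otherwise. Then

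$$\mathbb E\|(I-D_0)\Pi_{\operatorname{col}(Z)}\|_F^2\le4qpMK,$$

$$\mathbb E\|Z^T(p^{-1}D_a-I)Z\|_F^2\le p^{-1}\sum_I\|D_IZ\|_F^4\le\frac{36M^2\mu^2}{pt}.$$

For small $p$ and then large $t$, Markov's inequality shows that some split satisfies (4).

By (4), every $v\in\operatorname{col}(Z)$ satisfies

$$\tfrac12\|\Pi_V^\perp v\|\le\|\Pi^\perp_{D_0V}D_0v\|\le\|\Pi_V^\perp v\|. \tag{20}$$

In particular, $d(D_0V,D_0V')\le2d(V,V')$ when the dimensions are equal.

For (i), write $\tilde T_l=S\tilde QS^T$. Then $\mathbb EX_a=D_0S\tilde QG_a$, where $G_a=p^{-1}S^TD_aZ$ is within $\beta$ of $S^TZ$. Since $S^TZZ^TS\succeq I$, the symmetric part of $G_{2j-1}G_{2j}^T$ lies between $I/2$ and $CI$ for small $\beta$. By independence, $\mathbb Eg_V^{(j)}$ lies between two positive constant multiples of $\|\Pi^\perp_{D_0V}D_0S\tilde Q\|_F^2$. The singular values of $\tilde Q$ lie in $[\lambda/2,1]$, so (20) gives (i).

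For (ii), if $\zeta_{l,a}=(G,\Xi)$, then $X_a=p^{-1}(G+\nu\Xi)Z$. The range of $G$ lies in $D_0S$. Hence

$$\|X_a\|_F\le C(1+\nu)\|\zeta_{l,a}\|,\qquad \|\Pi^\perp_{D_0V}X_a\|_F\le C(d(S,V)+\nu)\|\zeta_{l,a}\|,$$

the second inequality holding for equal dimensions. These give both bounds on $\|g_V\|$. For $g_V-g_{V'}$, replace $V$ by $V'$ in one factor of (5) at a time, and use $\|\Pi_{D_0V}-\Pi_{D_0V'}\|\le Cd(V,V')$. ∎

**Proof of Lemma 4.** By multilinearity,

$$\mathbb Ew_{l,k}=\varphi_k(P^{(l)}/\rho)=\mathbb E\varphi_k(\xi)\in[0,1],$$

where the $\xi_{ij}$ are independent Bernoulli variables with means $P^{(l)}(i,j)/\rho$.

Before truncation, $N^{-1}\sum\mathbb E\xi_{ij}H_{ij}$ is within $1/n$ of $D_0\tilde T_lD_0$ in spectral norm, and $N^{-1}\sum\|H_{ij}\|_F^2\le(\dim U)^2$. Truncation therefore changes the mean by at most $(\dim U)^2/C_2$.

Take $C_2$ large. Apply Hoeffding's (1963) inequality in each of the boundedly many coordinates, first to $\xi$ and then to the sampling without replacement. With probability at least $1-Ce^{-cr}$, the sampled average is within $\lambda/20$ of $D_0\tilde T_lD_0$. By (4), this matrix has rank $K_{m(l)}$ and nonzero singular values at least $\lambda/8$. The count of singular values is then correct.

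For the second moment, note that $\varphi_k$ is an average of indicators, each depending on $r$ sampled coordinates. The coefficient of a monomial of degree $j$ in such an indicator is at most $2^j$ in absolute value. Any $j$ given coordinates are all sampled with probability at most $(r/N)^j$.

Let $E$ be the number of edges in the layer, and put $z=2r/(N\rho)\le8r/s$ and $u=\min(1,1/z)$. Then

$$|w_{l,k}|\le\sum_{j\le r}\binom Ejz^j\le u^{-r}(1+uz)^E,\qquad \mathbb E(1+uz)^{2E}\le e^{3N\rho uz}\le e^{6r}.\qquad ∎$$

**Proof of Lemma 5.** Equip the tensors $(T_l)_{l\le L}$ allowed by B1 and B2 with the Euclidean norm of their entries above the diagonal. By (13), this is equivalent to the Frobenius norm on differences. Let $\mathcal N$ be a maximal $\epsilon$-separated subset, with $\epsilon=C_\alpha\nu\sqrt{n+L}$. Let $\widehat T$ be the point of $\mathcal N$ closest to $Y=(Y_l)$.

A difference of two allowed tensors has the form $(GB_lG^T)_{l\le L}$, where $G$ has $2MK$ orthonormal columns. Covering $G$ and $(B_l)$ separately shows that, for $j\ge1$, at most $e^{Cj(n+L)}$ points of $\mathcal N$ lie within $2^j\epsilon$ of a given one.

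Let $T^0\in\mathcal N$ be within $\epsilon$ of the true tensor $T$. Suppose that $T'\in\mathcal N$ has $a=\|T'-T^0\|\ge4\epsilon$ and is at least as close to $Y$ as $T^0$ is. Then $\langle Y-T,T'-T^0\rangle\ge a^2/4$. This sum has variance at most $\nu^2a^2$ and terms bounded by $\nu^2$. By Bernstein's inequality, the event has probability at most $e^{-ca^2/\nu^2}$.

Summing over dyadic shells, we obtain $\sum_l\|\widehat T_l-T_l\|_F^2\le C\epsilon^2$ with probability at least $1-\alpha$. By B2, $\|\widehat T_l-T_l\|_F$ is at least $\lambda$ times the distance between the two column spaces. Every true or fitted group has at least $\gamma L$ layers. Hence the fitted subspaces satisfy $d_H^2\le C\epsilon^2/L$. ∎
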